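\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\msum}{\operatorname{sum}}
\newcommand{\crew}{\operatorname{crew}}

\begin{document}

\title{Counting Walks: Short and Sharp Guarantee for\\ Subteam Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Subteam Replacement} asks for $s$ people from a social network to
take over from $s$ departing members of a team. Li, Pi, Wu and Tong score
replacements with a random walk graph kernel. Their main theorem says that
the greedy algorithm \textsc{REFORM} attains a fraction $1-\kappa$ of the
best score, where $\kappa$ is the supermodular curvature of the score. We
give a short, self-contained proof. We (a) write the score as a sum over
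walks, (b) bound the greedy score from below by the pigeonhole principle,
and (c) bound the optimal score from above by counting walks. The proof
uses no induction and quotes no approximation theorem. At no extra cost it
gives the larger factor $2(1-\kappa)/(2-\kappa)$, which is best possible
for \textsc{REFORM} for every even $s$.
\end{abstract}

\section{Introduction}
When several people leave a team together, their successors have to work
well both with those who stay and with one another. The value of a
candidate therefore depends on who else is hired, and choosing the
successors one at a time could miss a strong group.

Li, Pi, Wu and Tong \cite{reform} formalized this situation as
\emph{Subteam Replacement} and limited the possible loss. For their
kernel-based score $g$, the subteam $S'$ returned by \textsc{REFORM} and an
optimal subteam $S^+$ satisfy
\begin{equation}\label{eq:original}
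g(S')\ge(1-\kappa)\,g(S^+),
\end{equation}
where $\kappa$ is the supermodular curvature of $g$. This is
inequality~(9) of \cite{reform}, the main theoretical result of that paper.

Their argument has three parts. An induction on matrix powers shows that
pruning candidates is safe. A second induction, on four padded Kronecker
products at once, shows that $g$ is supermodular. The bound is then taken
from a general theorem of Bai and Bilmes \cite{bai}.

We replace all three parts by working with the walks that the kernel
counts. Each walk has a non-negative weight, and a subteam collects that
weight exactly when it contains every candidate the walk visits. Walk
counting is a known tool for inequalities of this kind
\cite{friedland,key}, and Section~\ref{sec:related} details what we borrow.
Here it lets us compare both $g(S')$ and $g(S^+)$ directly with the
individual scores of the members of $S^+$.

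This paper contributes the following:
\begin{itemize}
\item \textbf{Short Proof}. We prove \eqref{eq:original} from the
definitions, with pruning included.
\item \textbf{Stronger Bound}. The same proof raises $1-\kappa$ to
$2(1-\kappa)/(2-\kappa)$.
\item \textbf{Tightness}. We give networks on which \textsc{REFORM} comes
arbitrarily close to the new factor.
\end{itemize}

\section{Problem Definition}
\begin{table}[ht]
\caption{Table of Symbols}\label{tab:symbols}
\centering
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\ \midrule
$V,\ A$ & People and their adjacency matrix\\
$L,\ W$ & Skill levels and skill pair weights\\
$G_U$ & Labeled subgraph induced by $U\subseteq V$\\ \midrule
$T,\ t$ & Original team and its size\\
$S,\ s$ & Departing subteam and its size\\
$R,\ C$ & Members who stay, and candidates\\ \midrule
$\msum(B)$ & Sum of the entries of a matrix $B$\\
\bottomrule
\end{tabular}
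\end{table}
We keep the setting of \cite{reform}, with the notation of
Table~\ref{tab:symbols}. An instance has three parts:
\begin{enumerate}
\item An undirected network on a finite set $V$, without loops. Its
adjacency matrix $A$ is non-negative, and $L[u,i]\ge0$ is the level of
person $u$ in skill $i\in\{1,\dots,l\}$.
\item A weight $W[i,j]\ge0$ for each pair of skills $i\le j$.
\item A team $T\subset V$, a non-empty subteam $S\subsetneq T$, and a set
$C\subseteq V\setminus T$ of at least $s$ candidates. We put
$R=T\setminus S$.
\end{enumerate}

\begin{problem}
Subteam Replacement
\begin{description}
\item[Given:] an instance as above;
\item[Find:] a set $S^+\subseteq C$ of size $s$ that maximizes the kernel
$\Ker(G_T,G_{R\cup S^+})$ defined below.
\end{description}
\end{problem}

\section{Proposed Methodology}
We first express the kernel as a sum over walks. We then analyze one round
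of \textsc{REFORM}, and finally the whole run.

\subsection{The Goodness Measure as a Sum over Walks}
Fix a decay factor $c>0$. For people $u,v$ and skills $i\le j$, let
\[
E_{ij}[u,v]=\max\bigl(L[u,i]L[v,j],\,L[u,j]L[v,i]\bigr).
\]
The product graph of \cite{reform} has the following non-negative matrix,
indexed by $T\times V$:
\begin{multline}\label{eq:M}
M[(p,u),(q,v)]\\
=c\,A[p,q]\,A[u,v]\sum_{i\le j}W[i,j]\,E_{ij}[p,q]\,E_{ij}[u,v].
\end{multline}
Let $M_U$ be its principal submatrix on $T\times U$. The kernel, with
uniform starting and stopping vectors, is
\[
\Ker(G_T,G_U)=\frac{\msum\bigl((I-M_U)^{-1}\bigr)}{(t\,|U|)^2}.
\]
The \emph{approximate kernel} of \cite{reform} fixes the denominator. For
$X\subseteq C$ we write it as
\begin{equation}\label{eq:K}
K(X)=t^{-4}\msum\bigl((I-M_{R\cup X})^{-1}\bigr).
\end{equation}
On sets $X$ of a given size, $K(X)$ is a fixed positive multiple of
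$\Ker(G_T,G_{R\cup X})$, so the two have the same maximizers.

As usual for a random walk kernel, $c$ is small enough that
$\sum_{k\ge0}M_{R\cup C}^k$ converges. The proof in \cite{reform} needs
this too, since it expands the inverse in \eqref{eq:K} as a power series
for arbitrary sets of candidates.

A \emph{walk} is a sequence $\omega=(z_0,\dots,z_k)$ in $T\times(R\cup C)$,
of any length $k\ge0$. Its \emph{weight} is
\[
w(\omega)=t^{-4}\prod_{i=1}^{k}M[z_{i-1},z_i]\ \ge 0.
\]
Its \emph{crew}, $\crew(\omega)\subseteq C$, is the set of candidates that
occur as the second coordinate of some $z_i$.

\begin{lemma}\label{lem:walk}
\textsc{Walk formula.} For every $X\subseteq C$,
\[
K(X)=\sum_{\crew(\omega)\subseteq X}w(\omega).
\]
\end{lemma}
\begin{proof}
By matrix multiplication, $t^{-4}\msum(M_{R\cup X}^k)$ is the total weight
of the walks of length $k$ with crew inside $X$. The sum over $k$ is finite
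for $X=C$, hence for every $X$. So $\sum_k M_{R\cup X}^k$ converges, and it
equals $(I-M_{R\cup X})^{-1}$.
\end{proof}

\subsection{Single Member Replacement}
Suppose that $X\subsetneq C$ has been chosen. By Lemma~\ref{lem:walk}, the
\emph{gain} $K(X\cup\{v\})-K(X)$ of a candidate $v\in C\setminus X$ is
\begin{equation}\label{eq:gain}
\Delta(v\mid X)=\sum_{v\in\crew(\omega)\subseteq X\cup\{v\}}w(\omega).
\end{equation}

A round of \textsc{REFORM} prunes the candidates in $C\setminus X$ that
have no edge to $R\cup X$. It then adds to $X$ a surviving $v$ that
maximizes $\Ker(G_T,G_{R\cup X\cup\{v\}})$. (The subroutine
\textsc{FastKernel} of \cite{reform} computes these values exactly, by
block inversion.) Ties are broken arbitrarily. If nobody survives, we allow
any $v\in C\setminus X$.

\begin{lemma}\label{lem:prune}
\textsc{Each round is greedy.} The candidate added to $X$ has the largest
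gain in $C\setminus X$.
\end{lemma}
\begin{proof}
The teams compared have equal size, so the kernel ranks candidates by gain.
Every candidate gains at least $t^{-3}$, from its $t$ walks of length zero.
A pruned $v$ gains nothing more: each longer walk in \eqref{eq:gain} has a
step containing a factor $A[u,v]=0$ with $u\in R\cup X\cup\{v\}$.
\end{proof}

\subsection{Simultaneous Multiple Member Replacement}
\textsc{REFORM} starts from $X=\emptyset$, plays $s$ rounds, and returns
the resulting set $S'$. The score of \cite{reform} is
$g(X)=K(X)-K(\emptyset)$, that is,
\begin{equation}\label{eq:g}
g(X)=\sum_{\emptyset\ne\crew(\omega)\subseteq X}w(\omega).
\end{equation}
Clearly $g(\emptyset)=0$. The sum \eqref{eq:gain} is non-negative and only
acquires terms as $X$ grows, so $g$ is non-decreasing and supermodular.
This recovers Lemmas 4--6 of \cite{reform}.

The curvature compares two numbers attached to each candidate. By
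\eqref{eq:gain}, they are
\begin{align*}
a(v)&:=g(\{v\})=\sum_{\crew(\omega)=\{v\}}w(\omega),\\
b(v)&:=g(C)-g(C\setminus\{v\})=\sum_{\crew(\omega)\ni v}w(\omega),
\end{align*}
and $0<a(v)\le\Delta(v\mid X)\le b(v)$ whenever $v\notin X$. The
\emph{supermodular curvature}, written $\kappa^g$ in \cite{reform,bai}, is
\begin{equation}\label{eq:kappa}
\kappa=1-\min_{v\in C}\frac{a(v)}{b(v)}.
\end{equation}

\begin{theorem}\label{thm:main}
\textsc{Guarantee of REFORM.}
\[
g(S')\ \ge\ \frac{2(1-\kappa)}{2-\kappa}\,g(S^+)\ \ge\ (1-\kappa)\,g(S^+).
\]
\end{theorem}
\begin{proof}
\textsc{The greedy score.} List $S^+$ as $o_1,\dots,o_s$ with
$a(o_1)\ge\dots\ge a(o_s)$. Before round $k$ the chosen set $X$ has only
$k-1$ members, so it misses some $o_j$ with $j\le k$. By
Lemma~\ref{lem:prune}, the round gains at least
$\Delta(o_j\mid X)\ge a(o_j)\ge a(o_k)$. Adding up the rounds gives
\begin{equation}\label{eq:lower}
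g(S')\ge\sum_{v\in S^+}a(v).
\end{equation}

\textsc{The optimal score.} Take a walk counted in $g(S^+)$. If its crew is
$\{v\}$, it is counted in both $a(v)$ and $b(v)$. Otherwise its crew has
distinct members $u,v\in S^+$, and it is counted in both $b(u)$ and $b(v)$.
Hence
\begin{equation}\label{eq:upper}
2\,g(S^+)\le\sum_{v\in S^+}\bigl(a(v)+b(v)\bigr).
\end{equation}

Multiply \eqref{eq:upper} by $1-\kappa$, and use $(1-\kappa)b(v)\le a(v)$
and then \eqref{eq:lower}:
\[
2(1-\kappa)\,g(S^+)\le(2-\kappa)\sum_{v\in S^+}a(v)\le(2-\kappa)\,g(S').
\]
This is the first inequality. The second holds because $0\le\kappa\le1$ and
$g(S^+)\ge0$.
\end{proof}

\emph{Remark 1.} For \eqref{eq:original} alone, it is enough to replace
\eqref{eq:upper} by the union bound $g(S^+)\le\sum_{v\in S^+}b(v)$.

\emph{Remark 2.} Equation \eqref{eq:K} is the formula printed in
\cite{reform}. That paper also describes the approximate kernel as padding
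teams to a common size with isolated dummy nodes, which gives a slightly
different score. Under that reading the walks of length zero contribute a
constant, which cancels from $g$. Equations \eqref{eq:gain} and
\eqref{eq:g} then hold with these walks given weight zero, and $t^{-3}$
becomes $0$ in the proof of Lemma~\ref{lem:prune}. Take the minimum in
\eqref{eq:kappa} over the $v$ with $b(v)>0$, with $\kappa=0$ if there are
none. The proof of Theorem~\ref{thm:main} is unchanged, so the theorem
holds under both readings.

\section{Evaluation}
The algorithm is unchanged, so we run no experiments. We assess the
analysis through two questions:
\begin{itemize}
\item \emph{How much work is saved?}
\item \emph{Can the factor be raised further?}
\end{itemize}

\subsection{Comparison of Proofs}
The only earlier proof we know for this kernel is that of \cite{reform}.
Both of its inductions are replaced by reading off the sum
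\eqref{eq:gain}, which also supplies the steps omitted or sketched
there.\footnote{In the arXiv version of \cite{reform}, the inductive step
for Lemma~6 writes $Y^k-Z^k$ as
$(Y^{k-1}-Z^{k-1})(Y-Z)+Y^{k-1}Z+YZ^{k-1}$. This identity fails for
$Y=Z=I$. The lemma itself is true, by \eqref{eq:gain}.}

One could also assemble a proof from the literature, by adapting
\cite[Lemma~4]{friedland} to get supermodularity and then invoking a
general greedy theorem. That route needs the same walk expansion and the
same check on pruning, and in addition the proof of the general theorem.
The available theorems treat sums of submodular and supermodular functions
\cite{bai}, matroid constraints \cite{svw}, or functions with several
curvature-type parameters \cite{bian,neagu}. The two counts
\eqref{eq:lower} and \eqref{eq:upper} take the place of all of them.

\subsection{Tightness}
\begin{proposition}\label{prop:tight}
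\textsc{The factor is best possible.} For every even $s$ and every
$\kappa\in(0,1)$, there are instances of curvature $\kappa$ on which
$g(S')/g(S^+)$ is arbitrarily close to $2(1-\kappa)/(2-\kappa)$.
\end{proposition}
The Appendix gives the construction. Like \eqref{eq:original}, the new
bound is weak when $\kappa$ is close to $1$. The proposition shows that the
algorithm can really be that far from optimal.

\section{Related Work}\label{sec:related}
\textbf{Team Replacement.} L.~Li et al.\ \cite{teamrep} used random walk
graph kernels \cite{kernels} to replace a single team member. The subteam
problem, the kernel \eqref{eq:M}, the score, the algorithm and the bound
\eqref{eq:original} are from \cite{reform}. Hu, Zhou and Tong \cite{genius}
later approached the problem with graph neural networks.

\textbf{Counting Walks.} The idea behind Lemma~\ref{lem:walk} is not ours.
Friedland and Gaubert \cite[Lemma~4]{friedland} count closed walks to show
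that the trace of a power of a principal submatrix of a non-negative matrix
is supermodular in the index set. Ballester, Calv\'o-Armengol and Zenou
measure the importance of a node \cite{key}, or of a group
\cite{delinquent}, by the walks passing through it. Our $b(v)$ is such a
measure on the product graph. Angriman et al.\ \cite{ged} study a related
submodular group centrality.

\textbf{Greedy Algorithms and Curvature.} Bai and Bilmes \cite{bai}
introduced supermodular curvature and obtained the factor $1-\kappa$ as a
limiting case of their Theorem~3.7. That factor is also a case of results
of Sviridenko, Vondr\'ak and Ward \cite[Section~8]{svw} and of Bian et
al.\ \cite{bian}. Comparison with a sum of singleton values appears in
\cite[Lemma~3.8]{bai}, for an algorithm that optimizes that sum instead of
$g$. The pigeonhole step in \eqref{eq:lower} is the textbook argument for
greedy selection with additive weights.

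Recently Neagu, Pemmaraju and Adhikari \cite[Theorem~5]{neagu} determined
the exact worst case of greedy selection in terms of two curvatures. For
normalized, non-decreasing supermodular functions their result specializes
to $s(1-\kappa)/(s-\kappa)$. This already gives our factor when $s\le2$.
For $s\ge3$ and $0<\kappa<1$ our factor is larger, so it does not follow
from supermodularity alone. It comes from the double count
\eqref{eq:upper}, which uses the non-negative weights in \eqref{eq:g}.

\section{Conclusion}
We have reproved the guarantee of Li, Pi, Wu and Tong for \textsc{REFORM}
by (1) expanding the kernel into walks, (2) applying the pigeonhole
principle to the greedy rounds, and (3) counting each walk of an optimal
subteam twice. The argument is self-contained and yields the factor
$2(1-\kappa)/(2-\kappa)$, which is tight for every even subteam size.

\appendix
\textbf{Proof of Proposition~\ref{prop:tight}.}
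\begin{proof}
Put $\theta=\kappa/(2-\kappa)\in(0,1)$, and let $0<\varepsilon<1/\sqrt s$.
Use a single skill, with $c$, $W$ and all entries of $L$ equal to $1$. Let
$T$ be a clique on $t=s+1$ people with edge weights $1/s$, and let
$R=\{r\}$. The candidates form two disjoint sets $P$ and $Q$ of size $s$.
The members of $P$ are matched in pairs by edges of weight $\theta$. Each
member of $Q$ is joined to $r$ by an edge of weight $\varepsilon$. There
are no other edges.

Write $A_U=A[U,U]$. Then $M_U=A_T\otimes A_U$. The spectral radius of
$M_{R\cup C}$ is $\max(\theta,\varepsilon\sqrt s)<1$, so the series
converges. The rows of $A_T$ sum to $1$, so
$\msum(M_U^k)=t\,\msum(A_U^k)$, and
\[
t^3g(X)=\msum\bigl((I-A_{R\cup X})^{-1}\bigr)-1.
\]
The matrix sum is additive over the components of $G_{R\cup X}$. A lone
member of $P$ contributes $1$, and a matched pair contributes
$2/(1-\theta)$. The component formed by $r$ and $j$ members of $Q$
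contributes an amount that tends to $1+j$ as $\varepsilon\to0$.

For $v\in P$ we therefore have
\[
\frac{a(v)}{b(v)}=\frac{1}{2/(1-\theta)-1}
=\frac{1-\theta}{1+\theta}=1-\kappa,
\]
while for $v\in Q$ the ratio tends to $1$. So the curvature is exactly
$\kappa$ once $\varepsilon$ is small.

Every round prunes all of $P$, so $S'=Q$. As $\varepsilon\to0$ we have
$t^3g(Q)\to s$, whereas $t^3g(P)=s/(1-\theta)$. Thus
\[
\frac{g(S')}{g(S^+)}\le\frac{g(Q)}{g(P)}\longrightarrow
1-\theta=\frac{2(1-\kappa)}{2-\kappa},
\]
and Theorem~\ref{thm:main} gives the matching lower bound.
\end{proof}

\end{document}
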